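# A quadratic dictionary threshold for Fourier-feature networks beyond the kernel regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel eigenvalues describe how quickly a Fourier-feature network learns each frequency near initialization, but not which frequencies a trained network can afford to represent. We study two-layer networks with freely chosen weights on a fixed dictionary of $M$ integer frequencies in dimension $d$. The weight norm that a rectified linear unit (ReLU) network needs to fit mode $m$ is measured as a power of $|m|$. This power can be kept bounded in $d$ when $M$ is of order $d^2$, and it diverges for **every** dictionary when $M=o(d^2/\log d)$. The lower bound holds for all Lipschitz activations and a density-one set of modes. For sine networks with polynomially bounded hidden weights, the best attainable width exponent has order $d^2/M$, up to one factor of $\log d$. Axis-aligned positional encodings attain both upper bounds. The lower bounds rest on two geometric facts: a resonance set of large volume forces a long complex line, and the gradient of a sparse trigonometric polynomial cannot remain nearly constant along such a line. On the circle, the construction gives every mode up to $Q$ polylogarithmic weight norm with $O(\log^2 Q)$ features.

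**Keywords:** Fourier features, Dictionary design, Feature learning, Barron spaces, Oscillatory integrals, Depth separation

## 1 Introduction

A coordinate network can produce frequencies that are absent from its Fourier dictionary [2, 3]. Zhang and Jiang [1] computed the neural tangent kernel (NTK) mass of each such frequency and used it to select dictionaries under a fixed budget. They also exhibited a zero eigenvalue that reflects an obstruction for every choice of weights. A small positive eigenvalue carries no such implication, because a trained hidden layer can leave the kernel regime.

How large must a dictionary be before the weights can synthesize all remaining frequencies cheaply? On the raw coordinates of a $d$-dimensional box, a two-layer ReLU network represents $\cos(m\cdot\theta)$ with weight norm $O_d(|m|^2)$. This dimension-free exponent underlies Barron-type approximation theorems [6, 7]. We show that the usual periodic embedding $(\cos\theta_a,\sin\theta_a)_{a\le d}$ raises the exponent to at least $d/3$. Supplying $K$ harmonics or octaves on each axis lowers it to at most $2+d/(2K+1)$, so $d^2$ entries repair the loss. A dictionary with oblique frequencies and many additive relations might conceivably do the same with far fewer entries.

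We prove that none does. Let $s(d,M)$ be the best ReLU weight exponent, and $\varpi(d,M)$ the best sine-network width exponent, over dictionaries with at most $M$ entries. For $M\ge d\ge4$ and an absolute constant $c>0$,

$$\frac{c\,d}{\sqrt{M\log d}}\le s(d,M)\le 2+\frac{d^2}{M},\qquad \frac{c\,d^2}{M\log d}\le\varpi(d,M)\le\frac{2d^2}{M}.\tag{1}$$

The lower bounds concern representation, so they apply to every training method.

The analysis has three parts. First, a contour deformation confines each neuron's contribution to a mode to a resonance set, with stretched-exponentially small error. Second, we bound the volume of that set using only $d$ and $M$. This is the main step. Third, explicit phases give the upper bounds, together with small dictionaries for bands in low dimension.

## 2 Related work

### 2.1 Fourier features and kernel spectra

Tancik et al. [2] analyze Fourier embeddings, including the positional encoding of [4], through a stationary NTK. Yüce et al. [3] describe the harmonics generated by such networks and by sinusoidal networks [5]. Zhang and Jiang [1] express each kernel eigenvalue through signed lattice walks and derive a one-dimensional high-frequency tail for a fixed dictionary. We keep their dictionaries and their order of limits, but optimize over all network weights.

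### 2.2 Weight norms and depth separation

Barron [6] and Klusowski and Barron [7] bound network approximation by Fourier moments, and Bach [8] develops the associated variation norm. Choulli et al. [9] study periodic spectral Barron spaces. Eldan and Shamir [10], Daniely [11], and Venturi et al. [12] separate two layers from three for prescribed input distributions. In [10, 12], each neuron occupies a thin tube in frequency space, and a few tubes miss most of the target. Our width argument uses a spatial version of that covering idea. Here the embedding may be chosen to favor the network, and the lower bound must survive every choice.

### 2.3 Sparse phases and tame geometry

In one variable, the Turán–Nazarov inequality [13], van der Corput's lemma [14], and estimates for sparse polynomial phases [15] give exponents controlled by the number of terms. Applied along a line, they yield decay exponents of at most one, whereas we need exponents that grow with $d$. We use steepest-descent cycles in the manner of Pham [16], and the Yomdin–Gromov parametrization in the uniform form of Pila and Wilkie [17]. The connection between sublevel volumes and orders of contact is familiar from Mustață's work on jet schemes [18]. Lemma 8 below is a version for straight lines.

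## 3 Synthesis cost and the dictionary threshold

### 3.1 Periodic dictionary and synthesis cost

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its Haar probability measure, and write $|U|$ for the measure of a set. A dictionary is a multiset $B=(\omega_1,\dots,\omega_M)$ of nonzero vectors in $\mathbb Z^d$, with embedding

$$\gamma_B(\theta)=M^{-1/2}\big(\cos(\omega_j\cdot\theta),\sin(\omega_j\cdot\theta)\big)_{j=1}^M.$$

Let $V_B$ be the space of functions $p=w\cdot\gamma_B$, and let $\|p\|$ be the least Euclidean norm of such a $w$. Translations preserve $V_B$ and this norm, and $\sup|p|\le\|p\|$. A two-layer network of width $n$ is

$$f=\sum_{k=1}^n v_k\,\sigma(p_k+b_k),\qquad p_k\in V_B,\quad v_k,b_k\in\mathbb R.\tag{2}$$

Biases are allowed, so the lower bounds also cover the bias-free model of [1].

**Definition 1** (Cost and width) A network *fits* $m\ne0$ if $\|f-\sqrt2\cos(m\cdot\theta)\|_{L^2}\le1/2$.

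- The cost $C_B(m)$ is the infimum of $\sum_k|v_k|\|p_k\|$ over ReLU networks of any width that fit $m$.
- The width $W_B(m)$ is the least width of a sine network that fits $m$ with $\|p_k\|\le|m|^2$ and $|v_k|\le\exp(|m|^{1/5})$.

Either quantity is infinite if no such network exists. Set

$$s(B)=\limsup_{|m|\to\infty}\frac{\log C_B(m)}{\log|m|},\qquad \varpi(B)=\limsup_{|m|\to\infty}\frac{\log W_B(m)}{\log|m|}.$$

Their infima over dictionaries with at most $M$ entries are $s(d,M)$ and $\varpi(d,M)$.

By homogeneity of the ReLU, $C_B(m)$ is also the least weight-decay penalty $\frac12\sum_k(v_k^2+\|p_k\|^2)$ needed to fit $m$.

### 3.2 The design law

Throughout, put

$$\beta=\frac{d^2}{200\,M\log_2(2d)}.$$

**Theorem 1** (Quadratic dictionary threshold) *For $M\ge d\ge4$,*

$$\boxed{\max\Big\{1,\frac{\sqrt\beta}{2}\Big\}\le s(d,M)\le2+\frac{d^2}M,\qquad \frac\beta8\le\varpi(d,M)\le\frac{2d^2}M.}\tag{3}$$

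*Both exponents remain bounded as $d\to\infty$ if $M=\Omega(d^2)$, and both diverge if $M=o(d^2/\log d)$.*

*Proof:* Appendix D.2.

The exponent $s(B)$ is the critical Fourier moment in Barron's theorem for the embedding $\gamma_B$. Indeed, a network of cost $A$ that fits $m$ contains a neuron whose $m$th Fourier coefficient, after normalizing $\|p_k\|=1$, has modulus at least $1/(5A)$. Translates of that neuron mix to the exact tone with total mass $O(A)$. A dimension-free moment condition therefore requires nearly $d^2$ features.

## 4 Lower bounds for every dictionary

### 4.1 Weight norm and width

Call a unit vector *generic* if its coordinates generate a field of transcendence degree $d-1$ over $\mathbb Q$. Almost every unit vector is generic. A sequence of modes $m$ is *generic* if $R=|m|\to\infty$ and $m/R$ converges to a generic vector. Unless called absolute, implicit constants may depend on $B$ and other fixed data, but not on $R$ or the weights.

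**Theorem 2** (Dictionary-independent lower bounds) *Fix $d\ge4$, a dictionary with $M$ entries, and $D\ge1$. Consider networks that fit the modes of a generic sequence.*

*(a) If the activations are 1-Lipschitz, possibly different for each neuron, then*

$$\sum_k|v_k|\|p_k\|\ge R^{\max\{1,\sqrt\beta/2\}-o(1)}.$$

*(b) If $\sigma=\sin$, $\|p_k\|\le R^D$, and $|v_k|\le\exp(R^{1/5})$, then $n\ge R^{\beta/(4D)-o(1)}$.*

*(c) Suppose $\sigma$ is holomorphic with polynomial growth in a strip around $\mathbb R$. If $\|p_k\|,|b_k|\le R^D$ and $|v_k|\le\exp(R^{1/5})$, then*

$$n\ge R^{\beta/(4D+4)-1/2-o(1)}.$$

*In each case, the bound with any fixed smaller exponent holds for a set of modes of density one in $\mathbb Z^d$.*

*Proof:* Appendix C.

Part (c) includes the hyperbolic tangent, logistic, softplus, and Gaussian error linear activations. None of the exponents depends on the sizes of the frequencies or on their additive relations.

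### 4.2 Resonance sets

Fourier expansion of the activation reduces a neuron to exponentials $e^{ip}$, with coefficients

$$I_m(p)=\int_{\mathbb T^d}e^{i(p(\theta)-m\cdot\theta)}\,\mathrm d\theta.$$

Such an exponential resonates with $m$ where its local frequency $\nabla p$ is close to $m$. For large weights, complex points must be included. Put $\Lambda=R^{1/2}$ and $\rho=R^{-1/4}$, and define

$$Z_L(p)=\{z\in\mathbb C^d:|\operatorname{Im}z|\le1,\ |\nabla p(z)-m|\le L\},$$

$$U_L(p)=\{\theta\in\mathbb T^d:\operatorname{dist}(\theta,Z_L(p))\le4\rho\}.$$

**Proposition 3** (Localization) *For each $m\ne0$ and measurable $U\subset\mathbb T^d$, there is $\varphi_U:\mathbb T^d\to[0,1]$ with $\int(1-\varphi_U)=|U|$ such that*

$$\Big|\int\varphi_U\,e^{i(p-m\cdot\theta)}\,\mathrm d\theta\Big|=O\big(e^{-R^{1/4}/2}\big)\tag{4}$$

*uniformly in $U$ and in all $p\in V_B$ with $U_\Lambda(p)\subset U$.*

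*Proof:* Appendix A.2.

**Theorem 4** (Small resonance sets) *Let $d\ge4$ and $D\ge1$. Along every generic sequence,*

$$\sup_{\|p\|\le R^D}|U_{2\Lambda}(p)|\le R^{-\beta/(4D)+o(1)}.\tag{5}$$

*Proof idea.* Suppose the volume is $R^{-\alpha}$. The resonance set may be thin and curved, so it need not contain long real segments. Over the complex numbers, however, contact with a line is a system of homogeneous equations, solvable whenever there are fewer equations than variables. This produces a resonant complex line of length $R^{-O(D\alpha\log d/d)}$. Along it, $\nabla p$ belongs to a space of at most $2M$ vector-valued exponentials. Genericity of $m$ forces this space to contain $d/2$ independent, nearly constant functions. The determinant of differentiation then limits the length to $R^{-d/(12M)}$. *Proof:* Appendix B.

## 5 Dictionary design

### 5.1 Axis-aligned dictionaries

**Theorem 5** (Harmonics and octaves) *Let $B_0$ consist of $K$ distinct positive integers with greatest common divisor one. Let $B=\{be_a:b\in B_0,\ 1\le a\le d\}$, and put $P(m)=\prod_a(1+|m_a|)^{1/(2K+1)}$. There are constants $c,C>0$ such that, for all large $|m|$,*

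$$cP(m)\le C_B(m)\le C|m|^2P(m),\qquad W_B(m)\le CP(m)^2.\tag{6}$$

*The ReLU upper bound is attained at width $O(|m|^4P(m)^2)$.*

*Proof:* Appendix D.2.

The choice $B_0=\{1,2,4,\dots,2^{K-1}\}$ is positional encoding [4]. By Theorem 1, no dictionary of the same size improves its sine-width exponent by more than a factor $O(\log d)$.

**Corollary 6** (Square-root law for bands) *Fix $d\ge4$ and a dictionary with $M$ entries. As $Q\to\infty$, all but $o(N)$ of the $N=(2Q+1)^d$ modes in $[-Q,Q]^d$ satisfy*

$$C_B(m)\ge N^{1/(30\sqrt{M\log_2(2d)})}.$$

*For $M=d^2$, an axis-aligned dictionary has $C_B(m)=O(N^{5/(2\sqrt M)})$ at every nonzero mode of the band.*

*Proof:* Appendix D.2.

### 5.2 Low dimension and additional depth

The digits of a frequency can play the role of its coordinates. This transfers the construction to low dimension, with a dictionary chosen for the band.

**Proposition 7** (Digit dictionaries and a second hidden layer)

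*(a) Let $d,Q\ge1$ and $J=d\lceil\log_2(Q+1)\rceil$. An explicit dictionary with $2J^2$ entries has $C_B(m)\le CJ^3$ whenever $0<\|m\|_\infty\le Q$, with $C$ absolute.*

*(b) For $B=(e_1,\dots,e_d)$, every $m\neq0$ is fitted by a ReLU network with two hidden layers of width $O_d(|m|^2)$.*

*Proof:* Appendix D.3.

The NTK of [1] has trace two for every dictionary. At least half of the $N$ modes in a band therefore have eigenvalue at most $4/N$ and kernel norm at least $\sqrt N/2$. Part (a) shows that adjustable hidden weights and biases escape this trace constraint, with polylogarithmic norm for all modes. Part (b) shows that the quadratic threshold is specific to one hidden layer.

## 6 Discussion and conclusion

Outside the kernel regime, dictionary size controls the exponent at which frequencies become expensive. Nearly $d^2$ entries are necessary for a dimension-free exponent, and $d^2$ axis-aligned entries suffice.

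Three limitations remain. The threshold and the sine-width exponent are determined up to a logarithm, but below the threshold the optimal ReLU exponent is only placed between orders $d/\sqrt{M\log d}$ and $d^2/M$. The lower bounds fix the dictionary before the frequency grows, so they do not show that the band-dependent dictionaries of Proposition 7 are smallest possible. Finally, the upper bounds construct weights and do not prove that gradient descent finds them.

## Appendix A Localization of a single neuron

### A.1 Facts from tame geometry

*Definable* refers to the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets. The sets used below are described by inequalities and quantifiers, with functions that are analytic in bounded variables and polynomial in the parameters $(p,m,\Lambda,\rho)$. They therefore form definable families. We use the following facts.

- **(T1)** A definable family of nonempty sets has a definable choice function [19].
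- **(T2)** Compact definable sets have definable triangulations. The base of a definable family splits into finitely many path-connected definable pieces, over each of which the family is definably homeomorphic, fiber by fiber, to a product [19].
- **(T3)** A uniformly bounded definable family of sets of dimension at most $d$ has uniformly bounded $d$-dimensional Hausdorff measure [20].
- **(T4)** The integral of a smooth closed form over a compact subanalytic cycle depends only on the homology class of the cycle [21].
- **(T5)** For a uniformly bounded definable family of $d$-dimensional sets and any $r$, each member is the union of the images of $O(1)$ maps from $(0,1)^d$ with $C^r$ norm $O(1)$ [17].

### A.2 Contour deformation

*Proof of Proposition 3* Let $\varphi=\varphi_U$ be the convolution of the periodic function $1-\mathbf 1_U$ with the centered Gaussian density of covariance $(\rho/\Lambda)I_d$. It takes values in $[0,1]$, has the stated integral, and extends to a periodic entire function. The Gaussian formula gives

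$$|\varphi(z)|\le e^{\Lambda\rho/2}\varphi(\operatorname{Re}z)\qquad(|\operatorname{Im}z|\le\rho).\tag{A1}$$

If $U$ contains the ball of radius $2\rho$ about $x$, the Gaussian tail bound gives $\varphi(x)\le2^{d/2}e^{-\Lambda\rho}$.

Write $\Phi(z)=p(z)-m\cdot z$. Both $e^{i\Phi}$ and $h=\operatorname{Im}\Phi$ are defined on $X=(\mathbb C/2\pi\mathbb Z)^d$. The Cauchy–Riemann equations give $|\nabla h|=|\nabla p-m|$.

Move the real torus for time $\rho$ along the locally Lipschitz field $\nabla h/\max\{|\nabla h|,\Lambda\}$. The speed is at most one, and $h$ starts at zero and never decreases. Outside $Z_\Lambda(p)$ it increases at rate at least $\Lambda$. The torus is thus homotopic in $X$ to a cycle in the compact set

$$Y=\{|\operatorname{Im}z|\le\rho,\ h\ge0\}\cap\big(\{h\ge\Lambda\rho\}\cup\{\operatorname{dist}(z,Z_\Lambda(p))\le\rho\}\big).$$

In the second alternative, $\operatorname{dist}(\operatorname{Re}z,Z_\Lambda(p))\le2\rho$, so $U$ contains the $2\rho$-ball about $\operatorname{Re}z$. In either alternative, (A1) gives

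$$|\varphi e^{i\Phi}|\le2^{d/2}e^{-\Lambda\rho/2}\quad\text{on }Y.\tag{A2}$$

The flow may create large volume, so we replace the flowed cycle. Apply (T2) to the family $Y$, treating $\Lambda>0$ and $0<\rho\le1$ as free parameters. In each piece that contains a fiber carrying the class of the real torus, triangulate one such fiber and choose a simplicial cycle in that class. Transport it to the other fibers by the trivialization. Transport along a path is a homotopy in $X$, so it preserves the class.

The transported cycles have fixed multiplicities, and their supports lie in finitely many bounded definable families. By (T3), their masses are $O(1)$. The holomorphic form $\varphi e^{i\Phi}\,\mathrm dz_1\wedge\dots\wedge\mathrm dz_d$ is closed. Now (T4), (A2), and $\Lambda\rho=R^{1/4}$ prove (4). □

## Appendix B Volume of the resonance set

### B.1 A field of growth rates

We record powers of $R$ in Robinson's asymptotic field [22, 23]. Fix a sequence $R\to\infty$ and a nonprincipal ultrafilter on its index set. For a complex sequence $x$ bounded by a power of $R$, define the ultralimit

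$$|x|_*=\lim|x|^{1/\log R}.$$

Identifying sequences whose difference has modulus zero gives a complete, algebraically closed, non-Archimedean valued field $\mathbb K$. Nonzero complex constants have modulus one, and $|R^a|_*=e^a$ for all real $a$.

Write $\mathcal O=\{x:|x|_*\le1\}$. Its residue field, the quotient by $\{|x|_*<1\}$, has characteristic zero. Vectors carry the maximum norm. Series with coefficients in $\mathcal O$, including the exponential series, converge on the open unit polydisc. If $\sum_jg_jt^j$ has modulus at most $A$ on $|t|_*<\eta$, then $|g_j|_*\eta^j\le A$ for all $j$.

### B.2 A large Jacobian forces a long line

**Lemma 8** (Long lines) *Let $\psi:\mathcal O^d\to\mathcal O^d$ be a polynomial map with coefficients in $\mathcal O$ and $|\det\mathrm D\psi(0)|_*\ge e^{-c}$, where $c>0$. Let $H\subset\mathbb K^d$ be a subspace of dimension $\nu\ge1$. There are $z_0$ and $w\in H$, with $|w|_*=1$, such that $z_0+tw\in\psi(\mathcal O^d)$ whenever $|t|_*<\eta$, where*

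$$\log(1/\eta)=\frac{2c(\log_2\nu+3)}{\nu}.$$

*Proof* **Step 1: triangular coordinates.** The residue field is infinite. Hence there is a point of $\mathcal O^d$ at which every minor of $\mathrm D\psi$ attains the largest modulus of its coefficients. Translate this point and its image to the origin.

In the local domain $\mathcal R=\mathcal O[[y_1,\dots,y_d]]$, each minor is now a constant times a unit. The ideal $\mathcal I_a(\mathrm D\psi)$ of $a\times a$ minors is therefore generated by a nonzero constant. Invertible substitutions over $\mathcal O$ that fix the origin preserve these ideals and permute the open unit polydisc.

After such a substitution and a permutation of the components, we claim that

$$\psi_a=s_ay_a+r_a(y_1,\dots,y_{a-1}),\qquad\partial_a\psi\in s_a\mathcal R^d,\qquad1\ge|s_1|_*\ge\dots\ge|s_d|_*>0.\tag{B1}$$

Suppose this holds for indices below $a$, and that $\partial_b\psi\in s_{a-1}\mathcal R^d$ for $b\ge a$, with $s_0=1$. Let $T$ be the Jacobian of $(\psi_a,\dots,\psi_d)$ in $(y_a,\dots,y_d)$. Row operations reduce $\mathrm D\psi$ to $\operatorname{diag}(s_1,\dots,s_{a-1},T)$, so

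$$\mathcal I_a(\mathrm D\psi)=s_1\cdots s_{a-1}\,\mathcal I_1(T).$$

Thus the entries of $T$ generate $s_a\mathcal R$ for a constant $s_a$. Since $\mathcal R$ is local, one entry is $s_a$ times a unit. Permute so that it is $\partial_a\psi_a$. Nonzero integers are units, so

$$\tilde y_a=s_a^{-1}\big(\psi_a(y)-\psi_a(y_1,\dots,y_{a-1},0,\dots,0)\big)$$

belongs to $\mathcal R$. By the formal inverse function theorem, it can replace $y_a$ as a coordinate. The new partial derivatives differ from the old ones by $\mathcal R$-multiples of $\partial_a$, which preserves all the divisibilities. This proves (B1).

Put $\kappa_a=-\log|s_a|_*$. The determinant hypothesis gives $\sum_a\kappa_a\le c$.

**Step 2: choice of direction.** By (B1), the equation $\psi(y(t))=tw$ has a unique formal solution $y_a(t)=\sum_{j\ge1}y_{a,j}t^j$. Each $y_{a,j}$ is a homogeneous polynomial of degree $j$ in $w$. Set $\vartheta=2c/\nu$ and impose

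$$y_{a,j}(w)=0\qquad\text{for }1\le j\le\kappa_a/\vartheta.$$

These are at most $\nu/2<\nu$ homogeneous equations on $H$. Since $\mathbb K$ is algebraically closed, they have a nonzero solution. Scale it so that $|w|_*=1$. Then

$$y_{a,j}\ne0\ \Longrightarrow\ \kappa_a\le\min\{\vartheta j,c\}.\tag{B2}$$

**Step 3: convergence.** Define the nondecreasing function

$$u(j)=\sum_{k\ge0:\ 2^{k+1}\le j}\min\{\vartheta,2^{-k}c\}.$$

It satisfies

$$u(2j)-u(j)\ge\min\{\vartheta,c/j\},\qquad u(j)\le\vartheta(\log_2\nu+2).\tag{B3}$$

We prove by induction on $a$ that $|s_ay_{a,j}|_*\le e^{ju(j)}$ for all $j$. We have $s_ay_a(t)=tw_a-r_a(y(t))$, and $tw_a$ obeys the bound.

Each nonzero contribution of $r_a(y(t))$ to $t^j$ has the form $A\prod_ly_{b_l,j_l}$, with $b_l<a$ and $\sum_lj_l=j$. Choose $l_0$ with $j_{l_0}$ largest, so that $2j_l\le j$ for $l\ne l_0$. The derivative condition in (B1) gives $|A|_*\le|s_{b_{l_0}}|_*$. By induction, (B2), and (B3), the logarithm of the modulus of this contribution is at most

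$$\sum_lj_lu(j_l)+\sum_{l\ne l_0}\kappa_{b_l}\le j_{l_0}u(j_{l_0})+\sum_{l\ne l_0}j_lu(2j_l)\le ju(j).$$

The ultrametric inequality completes the induction. Applying (B2) once more gives $|y_{a,j}|_*\le e^{j(\vartheta+u(j))}\le\eta^{-j}$. For $|t|_*<\eta$, the series $y(t)$ therefore converges to a point of the open unit polydisc, whose image is $tw$. Undoing the translations proves the lemma. □

### B.3 Sparsity forces short lines

Set $\nu=\lfloor d/4\rfloor$. Choose a $\nu$-dimensional subspace $H\subset\mathbb K^d$ with a rational basis, on which any $\nu$ linearly independent vectors of $B$ restrict to independent linear forms. This requires only that finitely many nonzero polynomials in the basis vectors do not vanish.

**Lemma 9** (Short lines) *Suppose the residues of the coordinates of $\xi\in\mathcal O^d$ generate a field of transcendence degree at least $d-1$ over $\mathbb Q$. Let $w\in H$, $|w|_*=1$, $0<\eta<1$, and $c_\ell\in\mathbb K$. If*

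$$\Big|\sum_{\ell\in\pm B}c_\ell\,\ell\,e^{i(\ell\cdot w)t}-\xi\Big|_*\le e^{-1/2}\qquad(|t|_*<\eta),\tag{B4}$$

*then $\log(1/\eta)\ge d/(12M)$.*

*Proof* **Step 1: removal of slow frequencies.** The vectors $\ell\in\pm B$ with $|\ell\cdot w|_*<1$ span a rational subspace of dimension at most $\nu-1$. Otherwise the choice of $H$ would give $|w|_*<1$. Let $\pi$ be a rational linear surjection with this kernel. The residues of $\pi\xi$ have transcendence degree at least $d-\nu$.

Let $\mathcal W$ be the $\mathbb K$-span of the series $\pi(\ell)e^{i(\ell\cdot w)t}$. Its dimension $L$ is at most $2M$. Differentiation $\partial$ is diagonalizable on $\mathcal W$, with eigenvalues of modulus one, so

$$|\det\partial|_*=1.\tag{B5}$$

The space has a basis with coefficients in $\mathcal O\cap\mathbb K_0$, where $\mathbb K_0=\mathbb Q(i,w)$. This field has transcendence degree at most $\nu$. So does its residue field $k_0$, since algebraically independent residues have algebraically independent lifts.

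Write elements of $\mathcal W$ as $G=\sum_jG_jt^j$. Projecting (B4) gives $G^\circ\in\mathcal W$ with

$$|G^\circ_0-\pi\xi|_*\le e^{-1/2},\qquad|G^\circ_j|_*\eta^j\le e^{-1/2}\quad(j\ge1).\tag{B6}$$

**Step 2: many nearly constant elements.** Index the scalar coefficients of $G$ by pairs $\iota=(j,a)$. Give $\iota$ the weight $\mu_\iota=1$ if $j=0$, and $\mu_\iota=e^{1/3}\eta^j$ otherwise.

Choose a set $\mathcal P$ of $L$ indices maximizing the modulus of the corresponding minor of the basis, multiplied by $\prod_{\iota\in\mathcal P}\mu_\iota$. A maximum exists because the minors are bounded and the weights tend to zero. Let $(G^\iota)_{\iota\in\mathcal P}$ be the basis dual to these coefficients. By Cramer's rule and maximality, its coefficients lie in $\mathbb K_0$ and satisfy

$$|G^\iota_{\iota'}|_*\,\mu_{\iota'}\le\mu_\iota\qquad\text{for every index }\iota'.\tag{B7}$$

Let $\mathcal P_0$ consist of the chosen indices with $j=0$. Expand $G^\circ=\sum_{\iota\in\mathcal P}G^\circ_\iota G^\iota$ and take constant terms. By (B6) and (B7), indices outside $\mathcal P_0$ contribute terms of modulus less than one. Every residue coordinate of $\pi\xi$ is therefore a $k_0$-linear combination of the $|\mathcal P_0|$ residues of $G^\circ_\iota$, $\iota\in\mathcal P_0$. Comparing transcendence degrees gives

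$$|\mathcal P_0|\ge d-2\nu\ge d/2.$$

**Step 3: the determinant.** Consider

$$\mathcal L=\{G\in\mathcal W:|G_j|_*\eta^j\le1\text{ for all }j\}.$$

The same selection with weights $\eta^j$, followed by rescaling the dual basis, shows that $\mathcal L$ is a free $\mathcal O$-module of rank $L$. By (B7), it contains $G^\iota$ for $\iota\in\mathcal P_0$. These elements extend to a basis of $\mathcal L$, because their dual coefficient functionals map $\mathcal L$ into $\mathcal O$ and hence split off their span.

Choose $t_0$ with $|t_0|_*=\eta$. The operator $t_0\partial$ preserves $\mathcal L$. By (B7), it maps each $G^\iota$ with $\iota\in\mathcal P_0$ into $R^{-1/3}\mathcal L$. With (B5), this gives

$$\eta^{2M}\le\eta^L=|\det(t_0\partial)|_*\le e^{-|\mathcal P_0|/3}\le e^{-d/6}.\qquad\square$$

### B.4 From volume to a polynomial chart

*Proof of Theorem 4* Suppose that along a subsequence there are $p$ with $\|p\|\le R^D$ and $|U_{2\Lambda}(p)|\ge R^{-\alpha}$, where $\alpha\ge0$. It suffices to prove $\alpha\ge\beta/(4D)$. Form $\mathbb K$ from this subsequence. Fix $0<\varepsilon<1$ and an integer $r$ with $r\varepsilon\ge D+1$, and put $h=R^{-\varepsilon}$.

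**Step 1: parametrization.** By (T1), assign to each $\theta\in U_{2\Lambda}(p)\subset[0,2\pi]^d$ a point of $Z_{2\Lambda}(p)$ within distance $4\rho$, definably in all parameters. Apply (T5) to the graph of this assignment. By the area formula, one chart $y\mapsto(x(y),\zeta(y))$ has

$$|\det\mathrm Dx(y_0)|\ge c_0R^{-\alpha}$$

at some point $y_0$, with $c_0>0$ independent of $R$. Throughout the chart, $\zeta(y)\in Z_{2\Lambda}(p)$ and $|x(y)-\zeta(y)|\le4\rho$. After reflecting coordinates, $y_0+[0,h]^d\subset(0,1)^d$ for large $R$.

Let $X(u)$ and $Y(u)$ be the Taylor polynomials of degree $r-1$ of $x(y_0+hu)-x(y_0)$ and $\zeta(y_0+hu)-\zeta(y_0)$. Their coefficients are $O(h)$, and their errors on $[0,1]^d$ are $O(h^r)$. Set

$$F(z)=\nabla p(\zeta(y_0)+z)-m=\sum_{\ell\in\pm B}c_\ell\,\ell\,e^{i\ell\cdot z}-m,\qquad c_\ell=O(R^D),$$

and let $F^{[r]}$ be its Taylor polynomial of degree $r-1$. On $[0,1]^d$,

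$$X-Y=O(\rho),\qquad F^{[r]}\circ Y=O(\Lambda+R^Dh^r)=O(\Lambda).$$

These polynomials have bounded degree, so their coefficients satisfy the same bounds.

**Step 2: passage to $\mathbb K$.** Regard all coefficient sequences as elements of $\mathbb K$. For $|z|_*\le e^{-\varepsilon}$, we have $|F(z)-F^{[r]}(z)|_*\le e^{D-r\varepsilon}<1$. Also, $F$ is $e^D$-Lipschitz on the open unit polydisc. Hence

$$|F(Y(u)+z)|_*\le e^{1/2}\qquad(u\in\mathcal O^d,\ |z|_*\le e^{-D}).\tag{B8}$$

For a square matrix $A$ over $\mathcal O$, let $\kappa_a(A)\in[0,\infty]$ be the negative logarithms of the moduli of its Smith diagonal, in increasing order. The matrices $\mathrm DX(0)$ and $\mathrm DY(0)$ are congruent modulo $R^{-1/4}\mathcal O$. They therefore have the same values of $\min\{\kappa_a,1/4\}$. Moreover,

$$\sum_a\kappa_a(\mathrm DX(0))\le\alpha+d\varepsilon.$$

In a Smith decomposition of $\mathrm DY(0)$, add $R^{-D}$ to each diagonal entry of modulus less than $e^{-D}$. This gives a matrix $E$ over $\mathcal O$ for which $\psi(u)=Y(u)+R^{-D}Eu$ satisfies

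$$-\log|\det\mathrm D\psi(0)|_*=\sum_a\min\{\kappa_a(\mathrm DY(0)),D\}\le4D\sum_a\min\{\kappa_a(\mathrm DY(0)),\tfrac14\}\le c,$$

where $c=4D(\alpha+d\varepsilon)$. The image $\psi(\mathcal O^d)$ lies in the open unit polydisc, and $|F|_*\le e^{1/2}$ there by (B8).

**Step 3: comparison of lengths.** Apply Lemma 8 with the subspace $H$ of Appendix B.3. Restrict $F/R$ to the resulting line, absorbing $e^{i\ell\cdot z_0}/R$ into $c_\ell$. This gives (B4) with $\xi=m/R$. Any rational polynomial relation among the residues of $\xi$ also holds at the ordinary limit of $m/R$. Genericity thus supplies the transcendence hypothesis of Lemma 9, and

$$\frac{2c(\log_2\nu+3)}\nu\ge\frac d{12M}.$$

For $d\ge4$, we have $\nu\ge d/7$ and $\log_2\nu+3\le\log_2(2d)$. Consequently,

$$4D(\alpha+d\varepsilon)=c\ge\frac{d^2}{168M\log_2(2d)}\ge\beta.$$

Let $\varepsilon\downarrow0$. □

## Appendix C Proof of the network lower bounds

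*Proof of Theorem 2* A network that fits $m$ satisfies

$$|\widehat f(m)|\ge2^{-1/2}-\tfrac12>\tfrac15,\qquad\|f\|_{L^2}\le\tfrac32.\tag{C1}$$

**(a)** Proposition 3 with $U=U_\Lambda(p)$ gives $|I_m(p)|\le|U|+O(e^{-R^{1/4}/2})$. By Theorem 4, for every $D\ge1$,

$$\sup_{\|p\|\le R^D}|I_m(p)|\le R^{-\beta/(4D)+o(1)}.\tag{C2}$$

For $p\neq0$, write $\sigma(p+b)=\|p\|\,g(p/\|p\|)$, where $g$ is 1-Lipschitz on $[-1,1]$. Extend $g$ to a $2\pi$-periodic 1-Lipschitz function. Cauchy–Schwarz and Parseval give $\sum_{j\ne0}|\widehat g(j)|\le2$. The Fejér mean of degree at most $S\ge1$ approximates $g$ uniformly within $O(\log(2S)/S)$. Therefore

$$|\widehat f(m)|\le\Big(2\sup_{\|p\|\le S}|I_m(p)|+O\Big(\frac{\log(2S)}S\Big)\Big)\sum_k|v_k|\|p_k\|.\tag{C3}$$

If $\beta\ge4$, take $D=\sqrt\beta/2$ and $S=R^D$. Then (C1)–(C3) give the exponent $\sqrt\beta/2$. For all $\beta$, the exponent one follows from

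$$R|\widehat f(m)|\le\|\nabla f\|_\infty\le\max_j|\omega_j|\sum_k|v_k|\|p_k\|.$$

**(b)** Suppose $n\le R^{\beta/(4D)-\varepsilon}$ along a subsequence, with $\varepsilon>0$. Let $U$ be the union of the sets $U_\Lambda(\pm p_k)$. Theorem 4 gives $|U|\to0$. Since $\|1-\varphi_U\|_{L^2}^2\le|U|$,

$$|\widehat f(m)|\le\Big|\int\varphi_Uf\,e^{-im\cdot\theta}\,\mathrm d\theta\Big|+|U|^{1/2}\|f\|_{L^2}.\tag{C4}$$

By Proposition 3, the first term is $O(n\exp(R^{1/5}-R^{1/4}/2))$. Both terms tend to zero, contradicting (C1).

**(c)** All preactivations lie in $[-T,T]$, where $T=2R^D$. Let $\chi$ be the convolution of $\mathbf 1_{[-2T,2T]}$ with the standard Gaussian density. It is entire and equals $1+O(e^{-T^2/2})$ on $[-T,T]$. Shifting the contour within the strip bounds the Fourier transform of $\sigma\chi$ by $T^{O(1)}e^{-a|s|}$ for some $a>0$. Hence, on $[-T,T]$,

$$\sigma(u)=\int_{-R}^Re^{isu}\,\mathrm d\mu(s)+O(e^{-aR/2}),\qquad\|\mu\|_{\rm TV}\le R^{O(1)}.\tag{C5}$$

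For large $R$, the set $Z_\Lambda(sp_k)$ is empty when $|s|\le R^{-D}$. If $1-\Lambda/R\le s'/s\le1$, the triangle inequality gives $Z_\Lambda(sp_k)\subset Z_{2\Lambda}(s'p_k)$. Thus all the sets $U_\Lambda(sp_k)$ with $|s|\le R$ are covered by the sets $U_{2\Lambda}(s'p_k)$ for a geometric grid of $O(R^{1/2}\log R)$ values $|s'|\le R$.

Let $U$ be the union over this grid and over $k$. Theorem 4, with $D+1$ in place of $D$, gives

$$|U|\le nR^{1/2-\beta/(4D+4)+o(1)}.$$

If $n$ is below the claimed bound by a fixed power of $R$, then $|U|\to0$. Equation (C5) and Proposition 3 make the first term of (C4) tend to zero as well, again contradicting (C1).

**Density.** Fix an exponent below the one asserted in any of the three parts. The modes fitted by a network violating that weaker bound contain no generic sequence. Their limit directions therefore form a closed null subset of the sphere. Outside a bounded set, these modes lie in cones of arbitrarily small solid angle, so they have density zero. □

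## Appendix D Constructions

### D.1 Exact mixtures and sampling

If $I_m(p)\ne0$, translation invariance gives

$$\cos(m\cdot\theta)=\frac1{|I_m(p)|}\int_{\mathbb T^d}\cos\big(p(\theta+t)-m\cdot t-\arg I_m(p)\big)\,\mathrm dt.\tag{D1}$$

This is a mixture of sine neurons. Put $S=\max\{1,\|p\|\}$. For $g(y)=\cos(Sy+b)$ and $|y|\le1$,

$$g(y)=g(-1)+g'(-1)(y+1)_++\int_{-1}^1g''(a)(y-a)_+\,\mathrm da.$$

Substituting $y=p(\theta+t)/S$ expresses the tone as a mixture of ReLU neurons of total mass at most $4S^2/|I_m(p)|$. Each neuron has hidden norm at most one and values bounded by two.

We use Maurey's sampling argument [6]. Drawing $n$ independent neurons from such a mixture of mass $A$ gives expected squared error at most $4A^2/n$, with outer weights of modulus $A/n$. Hence

$$C_B(m)\le\frac{4\sqrt2\,S^2}{|I_m(p)|},\tag{D2}$$

and this bound is attained at width $O(S^4/|I_m(p)|^2)$. Sampling (D1) directly gives a fitting sine network of width $\lceil8/|I_m(p)|^2\rceil$, with hidden norms $\|p\|$ and outer weights at most one.

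### D.2 Axis-aligned phases and the design law

*Proof of Theorem 5* Every $p\in V_B$ is a sum $\sum_aq_a(\theta_a)$, and $I_m(p)=\prod_aI_{m_a}(q_a)$. We show that $\sup_q|I_k(q)|$ has order $(1+|k|)^{-1/(2K+1)}$.

For the upper estimate, let $k\ne0$ and $\Phi=q-kx$. Then $\Phi'$ is a sum of $2K+1$ exponentials with constant term $-k$. Inverting a Vandermonde matrix gives

$$\max_{1\le j\le2K+1}|\Phi^{(j)}(x)|\ge c|k|\quad\text{for every }x.$$

The derivatives are trigonometric polynomials of bounded degree. The circle thus splits into $O(1)$ intervals on each of which one derivative attains this maximum and $\Phi'$ is monotone. Van der Corput's lemma [14, Chapter VIII] gives $|I_k(q)|=O(|k|^{-1/(2K+1)})$, uniformly in $q$.

For the lower estimate, take

$$q(x)=\sum_{b\in B_0}\frac{\alpha_b}b\sin(bx),\qquad\alpha_b=\prod_{b'\ne b}\frac{b'^2}{b'^2-b^2}\ne0.$$

Lagrange interpolation gives $\sum_b\alpha_bb^{2j}=\mathbf 1\{j=0\}$ for $0\le j<K$. Hence $q'-1$ vanishes at zero to order at least $2K$, and the Vandermonde bound makes this order exact.

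If $x_0$ were another zero of order $2K$, then $q'(x_0+\cdot)-q'$ would be a sum of $2K$ exponentials vanishing to order $2K$. It would vanish identically. This forces $bx_0\in2\pi\mathbb Z$ for all $b\in B_0$, and so $x_0\in2\pi\mathbb Z$.

The other stationary points of $k(q(x)-x)$ therefore contribute $O(|k|^{-1/(2K)})$ to $I_k(kq)$. By stationary phase [14], the leading term from the origin is a nonzero constant times $|k|^{-1/(2K+1)}$, because

$$\int_{\mathbb R}e^{iy^{2K+1}}\,\mathrm dy=2\,\Gamma\Big(1+\frac1{2K+1}\Big)\cos\frac\pi{4K+2}\ne0.$$

For each of the finitely many remaining $k$, consider the entire function $t\mapsto I_k(t\sum_b\cos bx)$. Its Taylor coefficients are nonzero multiples of the signed walk counts of [1]. Some count is positive because $\gcd B_0=1$, so the function is nonzero at some real $t$.

We conclude that $\sup_p|I_m(p)|$ has order $1/P(m)$, and that this order is attained with $\|p\|=O(|m|)$. Appendix D.1 gives the upper bounds in (6). Equations (C1) and (C3), with $S\to\infty$, give the lower bound. □

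*Proof of Theorem 1* Generic sequences exist, and $\beta$ only increases when the dictionary is smaller. The lower bounds are Theorem 2(a) and Theorem 2(b) with $D=2$. For the upper bounds, apply Theorem 5 with $K=\lfloor M/d\rfloor$. Then $P(m)=O(|m|^{d/(2K+1)})$ and $d/(2K+1)\le d^2/M$. □

*Proof of Corollary 6* Choose $\alpha$ strictly between $d/(30\sqrt{M\log_2(2d)})$ and $\sqrt\beta/2$. By Theorem 2, all but $o(N)$ modes in the band satisfy both $C_B(m)\ge|m|^\alpha$ and $|m|\ge Q/\log Q$. This gives the lower bound. Theorem 5 with $K=d$ gives cost $O(Q^{5/2})$, which is the upper bound. □

### D.3 Digits and a second hidden layer

*Proof of Proposition 7* **(a)** On $\mathbb T^J$, use the harmonics $1,\dots,2J$ on each axis, and let

$$q(x)=2\sum_{j=1}^{2J}\frac{(-1)^{j+1}}j\sin(jx).$$

On $(-\pi,\pi)$, the error $q(x)-x$ has mean zero and mean square $2\sum_{j>2J}j^{-2}\le1/J$. For $k\in\{0,\pm1\}^J$, set $p=\sum_ak_aq(x_a)$. Independence of the coordinates and $\cos u\ge1-u^2/2$ give $\operatorname{Re}I_k(p)\ge1/2$. Also,

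$$\|p\|^2\le2J^2\cdot J\sum_{j\ge1}4j^{-2}=O(J^3).$$

By Appendix D.1, $\cos(k\cdot x)$ is pointwise equal to a ReLU mixture of mass $O(J^3)$.

Substitute the $J$ quantities $2^l\theta_a$, with $0\le l<\lceil\log_2(Q+1)\rceil$ and $1\le a\le d$, for the coordinates of $x$. The features become those of the multiset $B=(j2^le_a)_{j,l,a}$, which has $2J^2$ entries. Binary expansion writes every $m\cdot\theta$ with $\|m\|_\infty\le Q$ as some $k\cdot x$. Sampling the substituted mixture proves the claim.

**(b)** Fix a small absolute $\delta>0$. Choose a smooth periodic $\chi$ with $\chi(x)=x$ for $|x|\le\pi(1-\delta/d)$. Appendices D.1 and D.2, with $d=K=1$, express each mode $k\neq0$ of $\chi$ as a ReLU mixture of mass $O(|k|^{7/3})$. The Fourier coefficients of $\chi$ decay rapidly, so $\chi$ is a mixture of finite mass. Sampling $O_d(|m|^2)$ neurons gives $\tilde\chi$ with $\|\tilde\chi-\chi\|_{L^2}\le\delta/(d|m|)$.

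The first hidden layer computes $\sum_am_a\tilde\chi(\theta_a)$. This is within $\delta$ in $L^2$ of $\sum_am_a\chi(\theta_a)$, which equals $m\cdot\theta$ outside a set of measure at most $\delta$.

The second hidden layer applies the piecewise linear interpolant of $\sqrt2\cos$ with mesh at most $\delta$ on $[-\pi d|m|,\pi d|m|]$, extended by constants. It uses $O_d(|m|)$ neurons, is bounded by $\sqrt2$, and is $\sqrt2$-Lipschitz. The total $L^2$ error is at most an absolute constant times $\sqrt\delta$, which is below $1/2$ for small $\delta$. □
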